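# Matching the Best $k$-Face Least Squares Surface over the Plane with $O(k)$ Faces in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—Given $n$ weighted data points over the plane, we wish to fit a continuous surface which is linear on each of $k$ polygons. The polygons are unknown and need not be convex. Kundu and Ubhaya posed this least squares problem and left it open. We give a polynomial time algorithm which finds a continuous surface with at most $192k$ faces whose error is no larger than that of any surface with $k$ faces. If the competing surfaces have convex faces, then $64k$ faces suffice. The same holds for the maximum error. This gives a constant factor approximation for the surface approximation problem of Agarwal and Suri, for which the best factor known to us in polynomial time was logarithmic. The proof rests on a partition theorem: by recursive cuts which produce only trapezoids and L-shaped cells, any $K$ disjoint segments in general position can be separated using at most $4K$ trapezoids. No linear bound is possible with straight cuts.

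**Keywords**—Least squares regression, Piecewise linear continuous surface, Terrain simplification, Space partitions, Dynamic programming, Approximation algorithms.

## 1. INTRODUCTION

A polyhedral surface is a natural model for a function of two variables whose form is unknown. Its size is measured by the number of its faces, and its accuracy depends greatly on where these faces are placed. Kundu and Ubhaya [1] gave a linear time algorithm for the least squares continuous fit by two line segments in one variable; see also Hudson [2]. They asked for a method which fits a continuous surface made of $k$ planar polygons to data in two variables, and suggested that a different technique might be needed. We study this question.

### The $k$-Face Fit Problem

We are given $n\ge2$ distinct *sites* $p_i=(x_i,y_i)$, with heights $z_i$ and weights $w_i>0$. A *polygon* is the closure of a connected open subset of the plane whose boundary lies in finitely many lines. It may be unbounded or nonconvex, and it may have holes. Linear functions may have a constant term.

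Let $\Omega$ be any convex polygon containing the sites, possibly the whole plane. A continuous function $f$ on $\Omega$ is a *$k$-face surface* if $\Omega$ is the union of at most $k$ polygons with disjoint interiors, called faces, on each of which $f$ is linear. The problem is to find a $k$-face surface with small error

$$E(f)=\sum\left\{w_i\,(z_i-f(p_i))^2:1\le i\le n\right\}.$$

No restriction is placed on the slopes of the faces or on the positions of their vertices.

In one variable, the error of the best $k$ segments is easily matched with $2k-1$ segments. One finds the best discontinuous fit by dynamic programming [3] and links its pieces across the gaps between data points. In two variables the linking is still easy. However, the faces have no left to right order, and the difficulty is to find the discontinuous fit.

In this article, we show that a constant factor also suffices in two variables. We first reduce the problem to one about trapezoids (Section 2) and prove the partition theorem (Section 3). We then obtain an algorithm which uses $O(n^{16}k^2)$ operations and returns a surface with at most $192k$ faces (Section 4). Its error is at most that of every $k$-face surface. For $k\ge10$, we also obtain a surface with at most $k$ faces which explains a constant fraction of the variance explained by any $k$-face surface. We do not compute an optimal $k$-face surface itself, and the constants and the exponent are too large for practical use.

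The closest earlier work concerns the maximum error. Let $k$ be the least number of triangles in a surface which fits the data within a given tolerance. Agarwal and Suri [4] proved that minimizing the size of such a surface is NP-hard, and found one with $O(k\log k)$ triangles in polynomial time. Mitchell [5] obtained a logarithmic factor for related separation problems. Faster methods give larger surfaces [6,7]. Bandyapadhyay, Bhowmick and Varadarajan [8] obtained $O(k)$ triangles in quasi-polynomial time. We know of no earlier polynomial time algorithm with a constant factor, for either measure of error. Least squares fitting on unknown axis-parallel rectangles is studied in [9].

The logarithm is tied to the use of straight cuts. Any $K$ disjoint segments can be separated by recursive straight cuts into $O(K\log K)$ pieces [10], and $\Omega(K\log K/\log\log K)$ pieces are sometimes necessary [11]. We therefore use bent cuts, and borrow several ideas from work on geometric independent sets. Dynamic programming over polygons with few sides appears in [12], and objects attached to the boundary of a region are exploited in [13]. Most importantly, Mitchell [14] and Gálvez et al. [15] cut sets of rectangles along a vertical segment and along horizontal "fences" attached to the boundary. Our rooted segments play the role of their fences. Our three-way cut also resembles the tripods of [16], and the representation of a convex set by the segment joining its leftmost and rightmost points is used in [17].

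## 2. BASIC OBSERVATIONS AND RESULTS

For a set $S$ of sites, let

$$e(S)=\min_{L}\ \sum\left\{w_i\,(z_i-L(p_i))^2:p_i\in S\right\},$$

where $L$ ranges over the linear functions. A minimizing $L$ is a *regression plane* of $S$. It is found from the three normal equations in $O(n)$ operations. For a region $Q$, we write $e(Q)$ for the value of $e$ on the sites in $Q$.

A partition of the sites into nonempty classes is *separated* if the convex hulls of the classes are pairwise disjoint.

**LEMMA 2.1.** *Let $f$ be a $k$-face surface. There is a separated partition of the sites into at most $3k$ classes, on each of which $f$ agrees with a linear function. If the faces of $f$ are convex, then $k$ classes suffice.*

**PROOF.** We first divide $\Omega$ into at most $3k$ convex polygons on which $f$ is linear. This step is omitted if the faces are convex.

Let $\Gamma$ be the set of interior points of $\Omega$ near which $f$ is not linear. It is a union of edges and vertices of a finite arrangement of lines, restricted to $\operatorname{int}\Omega$. The set $\operatorname{int}\Omega\setminus\Gamma$ has at most $k$ components, and $f$ is linear on each.

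Near one of its points, $\Gamma$ consists of that point and $d$ rays. We cannot have $d\le1$, since the rest of a small disc would then be connected and $f$ would be linear on the disc. If $d=2$, two distinct linear functions agree on both rays, so the rays are collinear. Thus $\Gamma$ is a graph with straight edges whose vertices have degree at least three.

Let $\Gamma$ have $V$ vertices and $N$ edges, so that $N\ge 3V/2$. Add one point to $\operatorname{int}\Omega$ to obtain a sphere, and regard this point as a further vertex. Euler's formula gives $(V+1)-N+k\ge2$. Hence $V\le2k-2$.

Each vertex has at most one angle exceeding $\pi$. Take the vertices in turn. Where there is such an angle, draw its bisector until it meets $\Gamma$, an earlier bisector, or the boundary of $\Omega$, or indefinitely if it meets none of these. Each bisector adds at most one region. The final regions have no angle exceeding $\pi$, so they are convex. There are at most $3k-2$ of them.

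Now choose $o\in\operatorname{int}\Omega$ on none of the lines bounding these regions. For all small $\varepsilon>0$, the point $p_i+\varepsilon(o-p_i)$ is interior to one fixed region. Assign $p_i$ to that region. The classes of moved sites have disjoint convex hulls. Since the motion is a homothety, so do the classes of sites. Each site lies in the closure of its region, so $f$ agrees there with the linear function of that region. ∎

Next, we fix the lines and abscissae available to the algorithm. We may assume that the $x_i$ are distinct. Indeed, the substitution of $x+\theta y$ for $x$ preserves the problem, and each pair of sites excludes at most one value of $\theta\in\{0,1,\dots,n^2\}$.

Let $d_0$ be the least positive distance from a site to a segment joining two sites, which may coincide. Two disjoint convex hulls of sites are at distance at least $d_0$. Put

$$\delta=\tfrac14\min\Big\{1,\ d_0^2,\ \min_{i\ne j}|x_i-x_j|\Big\}.$$

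The *square* of $p_i$ is $p_i+[-\delta,\delta]^2$. Fix an axis-parallel rectangle $B$ containing all the squares in its interior. We define two sets.

- $X$ consists of the numbers $x_i\pm\delta$ and the abscissae of the vertical sides of $B$.
- $\mathcal L$ consists of the nonvertical lines through two of the $4n$ corners of the squares, and the lines of the horizontal sides of $B$.

Then $|X|=2n+2$ and $|\mathcal L|=O(n^2)$. Every $x_i$ is at distance at least $\delta$ from $X$.

We identify a nonvertical line or segment with the linear function of $x$ whose graph it is. A *trapezoid* is a nonempty set

$$\{(x,y):a\le x<c,\ g(x)\le y<h(x)\},\tag{2.1}$$

where the *floor* $g$ and the *ceiling* $h$ are linear and $g\le h$ on $[a,c)$. It is *canonical* if $a,c\in X$ and $g,h\in\mathcal L$. We take $B$ in the form (2.1).

The following way of restoring continuity is standard; compare [4].

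**LEMMA 2.2.** *Let $Q_1,\dots,Q_r$ be canonical trapezoids which partition $B$, and let $L_1,\dots,L_r$ be linear functions. In polynomial time we can construct a continuous $f$ on the plane such that $f(p_i)=L_j(p_i)$ whenever $p_i\in Q_j$. It is linear on each of at most $8r+2$ triangles which triangulate a rectangle, and it is zero outside this rectangle.*

**PROOF.** Discard the trapezoids containing no site. Let $3\eta>0$ be the least vertical distance from a site to the ceiling of its trapezoid. For $Q_j$ given by (2.1), put

$$R_j=\{(x,y):a+\delta/2\le x\le c-\delta/2,\ \ g(x)-\eta\le y\le h(x)-2\eta\}.$$

This is a compact convex polygon with at most four vertices. It contains the sites of $Q_j$ in its interior. Since $R_j+(0,\eta)\subset Q_j$, the polygons $R_j$ are pairwise disjoint.

Take a rectangle containing all the $R_j$ in its interior. Triangulate it using only its corners and the vertices of the $R_j$, with every side of every $R_j$ as an edge [18]. There are at most $4r$ interior vertices, and hence at most $8r+2$ triangles. Assign the values of $L_j$ to the vertices of $R_j$ and the value zero to the four corners. Linear interpolation gives the required $f$. ∎

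## 3. MAIN RESULTS

We now allow one step in (2.1). A *cell* is a nonempty set of the form (2.1), with $g\le h$, in which one of $g,h$ is linear on $[a,c)$, and the other is linear on each of $[a,b)$ and $[b,c)$ for some $b\in(a,c]$. A cell is always given by a description of this kind, which uses at most three lines and three abscissae. It is *canonical* if these belong to $\mathcal L$ and $X$.

A *split* of a cell $C$ is a partition of $C$ into two or three cells. These must be described by the lines and abscissae of $C$, together with at most three new lines and one new abscissa. An *L-partition* of $C$ is a partition into trapezoids obtained from $\{C\}$ by repeated splits.

A point $(x,y)$ lies in a cell if and only if $(x+\varepsilon^2,y+\varepsilon)$ is interior to it for all small $\varepsilon>0$. These perturbed points eventually avoid any given finite set of lines. Hence cells which partition $C$ apart from boundaries do so exactly. We may therefore disregard boundaries, and use reflections, when constructing a split.

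Consider $K\ge1$ pairwise disjoint closed segments in the interior of $B$, whose $2K$ end points have distinct abscissae. We also count the top and bottom sides of $B$ as segments. A cell is *good* if the following conditions hold.

**(G1)** Each linear part of its floor and ceiling lies on one segment, and the floor is strictly below the ceiling.

**(G2)** Its reflex vertex, if it has one, is not an end point of a segment.

**(G3)** Every segment which meets its interior has an end point in its interior.

By (G1), a good cell is either a trapezoid or an L-shaped hexagon with one reflex vertex. Clearly $B$ is good. Condition (G3) says that no segment runs all the way across the cell. The next lemma shows that this condition can be maintained.

**LEMMA 3.1.** *Let $C$ be a good cell with an end point in its interior. Then $C$ has a split into good cells such that some end point $q\in\operatorname{int}C$ is interior to none of them. The new lines carry segments, and the new abscissa is that of $q$.*

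**PROOF.** After reflections, we may assume that $C$ lies over $[a,c]$ and that its floor lies on a segment $g$. Its ceiling $h$ lies on a segment $t$ over $[a,b]$ and on a segment $u$ over $[b,c]$, where $u(b)<t(b)$. If $C$ is a trapezoid, we put $b=c$ and $u=t$ instead.

*The segments inside $C$.* Follow a segment from a point of $\operatorname{int}C$. It cannot touch another segment. Going left, it therefore stays in $\operatorname{int}C$ until it ends or reaches $x=a$. In particular, its intersection with $\operatorname{int}C$ is connected. Going right, it stays in $\operatorname{int}C$ until it ends, or reaches $x=b$ at a height of at least $u(b)$, or reaches $x=c$ below $u$.

By (G3), such a segment has one or two end points in $\operatorname{int}C$. If it has two, we call it *free*. If it has one, we call it *rooted*, and call that end point its *tip*. If $C$ is L-shaped, then by (G2) the segment $u$ continues to the left of $b$ into $\operatorname{int}C$. Thus $u$ is rooted, and its tip lies to the left of $b$.

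Suppose that no segment is rooted. Then $C$ is a trapezoid. Split it into two trapezoids by the vertical line through any interior end point $q$. No other end point lies on this line. Each part of a free segment strictly on one side of the line therefore contains an end point, and both trapezoids are good.

From now on, assume that some segment is rooted. We form three families, which together contain all the rooted segments.

- $A$ consists of the rooted segments which reach $x=a$.
- $U$ consists of $t$ and the rooted segments which reach $x=b$ at a height of at least $u(b)$. It contains $u$.
- $W$ consists of $g$ and the rooted segments which reach $x=c$ below $u$.

We consider only the parts of these segments in the closure of $C$. Tips in $A$ are right end points, and tips in $U\cup W$ are left end points. On each vertical line, the members of $U$ lie above the members of $W$. For $x<b$, this follows by comparing them at $x=b$. For $x>b$, the only member of $U$ present is $u$.

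*The choice of the cut.* We claim that there are a tip $q$, with abscissa $\xi$, and three distinct segments

$$\alpha\in U,\qquad\beta\in W,\qquad\gamma\in A\cup\{g,t\}$$

with the following property.

$(*)$ *Among the members of $A\cup U\cup W$ on the line $x=\xi$, these three are consecutive in some order, and $q$ is the tip of the middle one.*

First, suppose that $A$ is empty. Let $q$ be the leftmost tip, and let $s$ be its segment. Then $\xi<b$, and only $g,s,t$ are present at $\xi$. Take $(\alpha,\beta,\gamma)=(s,g,t)$ if $s\in U$, and $(\alpha,\beta,\gamma)=(t,s,g)$ if $s\in W$.

Now suppose that $A$ is not empty. The abscissae of the tips divide $(a,c)$ into open intervals. On each interval, the lowest member of $U$, the highest member of $W$, and the set of members of $A$ present are fixed. (In an L-shaped cell, $u$ is the lowest member of $U$ on both sides of $b$.) Call an interval *blocked* if, over it, some member of $A$ runs between the highest member of $W$ and the lowest member of $U$.

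The first interval is blocked, since these two members are then $g$ and $t$. The last interval is not blocked, since no member of $A$ is present. Hence some blocked interval is followed immediately by an unblocked one. Let $\xi$ be the abscissa between them. It belongs to exactly one tip $q$, of a segment $s$. Let $\alpha$ be the lowest member of $U$ and $\beta$ the highest member of $W$ just to the right of $\xi$. No member of the three families lies between them there.

If $s\in A$, then $s$ must be the segment which blocks the left interval, and we take $\gamma=s$. If $s\notin A$, the same members of $A$ are present on both sides of $\xi$. The change of status then forces $s=\alpha$ or $s=\beta$.

- If $s=\alpha$, the blocking segment lies between $s$ and the next member of $U$ above it. Take for $\gamma$ the first member of $A$ above $q$.
- If $s=\beta$, the blocking segment lies between $s$ and the next member of $W$ below it. Take for $\gamma$ the first member of $A$ below $q$.

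In all cases $(*)$ holds. We call the vertical segment at $\xi$ joining the outer two of $\alpha,\beta,\gamma$ the *wall*. Figure 1 shows the case $s=\gamma$.

```
                t
   +------------------------+
   |    C3                  |
   |        ---+---alpha----+
   +---gamma---q            |      u
   |           |   C2    ---+-----------+
   |        ---+---beta-----------------+
   |    C1                              |
   +------------------------------------+
   a           xi     g     b           c
```

*Figure 1. A split. The segments are drawn horizontal, but their slopes are arbitrary.*

*The three cells.* Let $\alpha^*$ equal $\alpha$ for $x<b$ and $u$ for $x\ge b$. Define

$$\varphi(x)=\begin{cases}\gamma(x),&x<\xi,\\ \beta(x),&x\ge\xi,\end{cases}\qquad\qquad \psi(x)=\begin{cases}\gamma(x),&x<\xi,\\ \alpha^*(x),&x\ge\xi.\end{cases}$$

Then $g\le\varphi\le\psi\le h$ on $[a,c)$. Let $C_1$, $C_2$, $C_3$ be the parts of $C$ between $g$ and $\varphi$, between $\varphi$ and $\psi$, and between $\psi$ and $h$, respectively. Each contains a sector at $q$, and so is nonempty. Each has at most one step:

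- $C_1$ has the linear floor $g$, and its ceiling changes only at $\xi$.
- $C_2$ lies over $[\xi,c]$. It has the linear floor $\beta$, and its ceiling can change only at $b$.
- $C_3$ lies over $[a,\max\{\xi,b\}]$. If $\xi<b$, it has the linear ceiling $t$, and its floor changes only at $\xi$. If $\xi\ge b$, it has the linear floor $\gamma$, and its ceiling can change only at $b$.

We drop any end interval on which the floor and ceiling of a part coincide. The three parts are then cells satisfying (G1). Their descriptions add only $\alpha,\beta,\gamma$ and $\xi$ to that of $C$, so they form a split.

A reflex vertex of one of these cells is either the reflex vertex $(b,u(b))$ of $C$ or one of the two ends of the wall. The only end point with abscissa $\xi$ is $q$, which lies strictly inside the wall. This proves (G2).

To prove (G3), let $Z$ be the union of the wall, $\gamma$ over $[a,\xi]$, $\beta$ over $[\xi,c]$, and, if $\xi<b$, $\alpha$ over $[\xi,b]$. Then $\operatorname{int}C\setminus Z$ is the disjoint union of the interiors of the three cells. It suffices to show, for each segment $\sigma$, that every component of $(\sigma\cap\operatorname{int}C)\setminus Z$ contains an end point of $\sigma$. There are three cases.

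- If $\sigma$ is free, it meets $Z$ in at most one point. This point is on the wall and is not an end point. Each of the at most two components contains an end point.
- If $\sigma$ is rooted and is not one of $\alpha,\beta,\gamma$, then it misses $Z$, by $(*)$ and the disjointness of the segments. Its single component contains its tip.
- If $\sigma$ is rooted and is one of $\alpha,\beta,\gamma$, then only its part between the wall and its tip remains. This part is empty if the tip is $q$, and contains the tip otherwise.

Hence the three cells are good. ∎

**THEOREM 3.2.** *Let $K\ge1$ pairwise disjoint segments, whose $2K$ end points have distinct abscissae, lie in the interior of an axis-parallel rectangle $B$. Then $B$ has an L-partition into at most $4K$ trapezoids whose interiors meet no segment. The floor and the ceiling of each trapezoid each lie on one segment or side of $B$. All the cells involved are described by the lines of the segments, the abscissae of their end points, and the sides of $B$.*

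**PROOF.** Start with $B$ and apply Lemma 3.1 as long as some cell has an end point in its interior. Each split uses up an end point, so there are at most $2K$ splits. The first split has two parts, because no segment is rooted in $B$. Each later split increases the number of cells by at most two. We therefore end with at most $2+2(2K-1)=4K$ cells.

By (G3), no segment meets the interior of a final cell. A good L-shaped cell always has a rooted segment, so the final cells are trapezoids. The remaining statements follow from (G1) and Lemma 3.1. ∎

The edges of an unknown surface need not lie on lines of $\mathcal L$, so we do not apply Theorem 3.2 to them. We apply it to one segment inside each class of sites.

**THEOREM 3.3.** *For every separated partition $S_1,\dots,S_K$ of the sites, $B$ has an L-partition into at most $8K-1$ trapezoids, each containing sites from at most one class. All the cells involved are canonical.*

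**PROOF.** Let $H_j$ be the convex hull of the squares of the sites in $S_j$. Since $2\sqrt2\,\delta<d_0$, the polygons $H_j$ are pairwise disjoint. Let $s_j$ join the lower left corner of the leftmost square of $S_j$ to the lower right corner of its rightmost square. Then $s_j\subset H_j$, and $s_j$ and $H_j$ have the same projection on the $x$-axis.

The segments $s_j$ are disjoint and lie on lines of $\mathcal L$. Their end points have distinct abscissae in $X$. Theorem 3.2 therefore gives an L-partition of $B$, through canonical cells, into at most $4K$ trapezoids.

Let $Q$ be one of these trapezoids, and let $p\in S_l$ be a site in $Q$. The vertical line through $p$ meets $s_l$ at a point $p'$, and the segment $pp'$ lies in $H_l$. This line passes strictly between the vertical sides of $Q$, while $p'\notin\operatorname{int}Q$. Hence $pp'$ meets the floor or the ceiling of $Q$. Now $H_l$ meets neither the boundary of $B$ nor any $s_j$ with $j\ne l$. It follows that the floor or the ceiling of $Q$ lies on $s_l$.

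Thus $Q$ contains sites of at most two classes. Suppose that it contains two, with its floor on $s_i$ and its ceiling on $s_j$. The disjoint convex polygons $H_i$ and $H_j$ lie in opposite closed half-planes bounded by a line $\ell$ through an edge of one of them. Their projections on the $x$-axis share an interval, so $\ell$ is not vertical. Hence $\ell\in\mathcal L$.

The line $\ell$ runs between the floor and the ceiling over the whole width of $Q$. The sites of $S_i$ and $S_j$ are interior to $H_i$ and $H_j$, so they lie strictly on opposite sides of $\ell$. We split $Q$ along $\ell$ into two canonical trapezoids, each containing sites of one class.

A trapezoid whose ceiling lies on the top of $B$ needs no such split. The total is therefore at most $8K-1$. ∎

## 4. ALGORITHM AND COMPUTATIONS

In this section, we compute the best L-partition of a given size. Theorem 3.3 will show that it is as good as any separated partition with about one eighth as many classes.

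**SUBPROBLEM $\mathrm{SP}(C,r)$.** Given a canonical cell $C$ and an integer $r\ge1$, find an L-partition of $C$, through canonical cells, into at most $r$ trapezoids $Q_j$ which minimizes $\sum_j e(Q_j)$.

Let $F(C,r)$ be the minimum, with $F(C,r)=\infty$ if there is no such partition. Put $e_0(C)=e(C)$ if $C$ is a trapezoid, and $e_0(C)=\infty$ otherwise.

**PROPOSITION 4.1.** *We have*

$$F(C,r)=\min\Big\{e_0(C),\ \min\sum_{j}F(C_j,r_j)\Big\},\tag{4.1}$$

*where the inner minimum is over the splits of $C$ into canonical cells $C_j$ and over positive integers $r_j$ with sum $r$. Each $C_j$ has smaller area than $C$.*

**PROOF.** An L-partition either consists of $C$ alone, or is given by a first split and an L-partition of each part. The latter may be chosen independently, and their errors add. This gives (4.1). The last statement holds because every cell has positive area. ∎

**ALGORITHM 4.2** (for computing a surface from the data and an integer $K$, $1\le K\le n$).

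**STEP 1.** Make the abscissae distinct, and compute $\delta$, $B$, $X$ and $\mathcal L$ as in Section 2.

**STEP 2.** List the canonical cells in order of increasing area. For each trapezoid $Q$ among them, compute $e(Q)$ and a regression plane.

**STEP 3.** For each cell $C$ in this order, compute $F(C,r)$ for $1\le r\le8K-1$ from (4.1). Record the minimizing choices.

**STEP 4.** Recover a partition attaining $F(B,8K-1)$. Apply Lemma 2.2 to its trapezoids and their regression planes. Return the resulting surface $f^*$ in the original coordinates. ∎

**THEOREM 4.3.** *Let $k\ge1$.*

*(a) With $K=\min\{3k,n\}$, Algorithm 4.2 returns a continuous surface $f^*$ on the plane with at most $192k$ faces, such that $E(f^*)\le E(f)$ for every $k$-face surface $f$.*

*(b) With $K=\min\{k,n\}$, it returns a surface with at most $64k$ faces, such that $E(f^*)\le E(f)$ for every $k$-face surface $f$ with convex faces.*

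*In both cases, all faces of $f^*$ but the unbounded one are triangles. The algorithm uses $O(n^{16}k^2)$ arithmetic operations and comparisons, and it runs in polynomial time on rational data.*

**PROOF.** Given $f$, Lemma 2.1 provides a separated partition with at most $K$ classes, since no partition has more than $n$ classes. By Theorem 3.3, there is a feasible solution of $\mathrm{SP}(B,8K-1)$ in which $f$ agrees with one linear function on the sites of each trapezoid. The regression plane of that trapezoid does at least as well as this function. Hence, by Lemma 2.2,

$$E(f^*)=F(B,8K-1)\le E(f).$$

The surface $f^*$ has at most $8(8K-1)+2=64K-6$ triangles and one further face. This proves the bounds in (a) and (b).

A canonical cell is described by at most three lines and three abscissae, so there are $O(n^9)$ cells. For each of them, there are $O(n^7)$ choices of three further lines and one further abscissa. Each choice gives a bounded number of candidate splits. A candidate is tested in $O(1)$ operations, since it involves a bounded number of lines.

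For a fixed split, the inner minimum in (4.1) is found for all $r$ in $O(K^2)$ operations, by combining the parts two at a time. Step 3 thus takes $O(n^{16}K^2)$ operations, and it dominates the other steps.

For rational data, every coordinate, area, regression plane and value $e(Q)$ has polynomial bit length. Each finite value of $F$ is a sum of fewer than $8n$ values $e(Q)$, and so also has polynomial bit length. ∎

The geometry in Section 3 does not depend on how the error is measured. We therefore obtain a constant factor for the problem of [4].

**THEOREM 4.4.** *Theorem 4.3 remains true with $E(f)$ replaced by $\max_i|z_i-f(p_i)|$. Moreover, given $\tau\ge0$, let $k$ be the least number of triangles in a triangulated surface, over a convex polygon containing the sites, whose maximum error is at most $\tau$. A triangulated surface with maximum error at most $\tau$ and fewer than $64k$ triangles can be found in polynomial time, without knowledge of $k$.*

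**PROOF.** Redefine $e(Q)$ as the least maximum error of a linear function on the sites in $Q$, with $e(Q)=0$ if there are none. This is a linear program in four variables, which is solved in $O(n)$ operations [19]. Replace the sums in $\mathrm{SP}(C,r)$ and (4.1) by maxima. The proof of Theorem 4.3 then applies unchanged.

For the second statement, run Steps 1–3 with $K=n$ and take the least $r$ for which $F(B,r)\le\tau$. By Lemma 2.1 and Theorem 3.3, such an $r$ exists and satisfies $r\le8\min\{k,n\}-1$. Lemma 2.2 gives a surface over a parallelogram with at most $64k-6$ triangles. ∎

If no extra faces are permitted, we can still guarantee a constant fraction of the explained variance. Let $\bar z$ be the weighted mean of the heights, and let $E_0=\sum w_i(z_i-\bar z)^2$.

**COROLLARY 4.5.** *For $k\ge10$, we can find in polynomial time a $k$-face surface $f'$ such that*

$$E_0-E(f')\ \ge\ \tfrac1{432}\,\big(E_0-E(f)\big)$$

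*for every $k$-face surface $f$.*

**PROOF.** Run the algorithm as in Theorem 4.3(a). The proof of Lemma 2.2 gives fewer than $24k$ disjoint polygons $R_j$, with regression planes $L_j$. The *gain* of $R_j$ is

$$\sum\{w_i(z_i-\bar z)^2:p_i\in R_j\}-e(R_j).$$

The gains are nonnegative, and their sum is $E_0-E(f^*)\ge E_0-E(f)$. Let $\nu=\lfloor(k-1)/9\rfloor$, so that $\nu\ge k/18$. Keep the $\nu$ polygons with the largest gains, or all of them if there are fewer. They carry at least $1/432$ of the total gain.

Inside each kept $R_j$, take a slightly smaller homothetic copy which still contains its sites, and put $f'=L_j$ on this copy. Put $f'=\bar z$ on the closure of the complement of the kept polygons, which is a single face. Interpolate across each remaining ring with at most eight triangles. Then $f'$ has at most $9\nu+1\le k$ faces, and $E_0-E(f')$ is the sum of the kept gains. ∎

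We close with the fuzzy rules which motivated [1]. A triangulated surface with $v$ vertices is the output of $v$ rules "if $p$ is in $A_j$, then $z$ is $c_j$", where the membership function of $A_j$ is the pyramid function of the $j$th vertex. A triangulation of a convex polygon with $v$ vertices has fewer than $2v$ triangles, and the output of Algorithm 4.2 has at most $32K$ vertices. By Theorem 4.3(b), we can therefore construct in polynomial time at most $64v$ such rules which fit the data at least as well as any system of $v$ rules of this kind.
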